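# A short proof of the minimax lower bound for the Sketched Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bing, Bunea and Niles-Weed showed that their Sketched Wasserstein Distance between $K$-component mixtures is a Wasserstein distance on a $K$-point metric space, and proved a nearly tight minimax lower bound for estimating it. We give a short, self-contained proof of that lower bound. Along a minimum-weight matching, the Wasserstein distance is exactly a weighted sum of absolute values. After a trigonometric substitution, its Fourier coefficients decay quadratically, whereas those of the mean of any bounded estimator decay exponentially. Comparing the two gives the theorem, without Poissonization, concentration inequalities or results on best polynomial approximation. The argument also improves the dependence on the aspect ratio $\kappa$ of the space from $\kappa^{-2}$ to the optimal $\kappa^{-1}$, and gains a factor $\sqrt{\log K}$ once the sample size is at least $K\log K$.

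**Keywords:** Wasserstein distance, mixture distribution, minimax lower bound, minimum-weight matching, Fourier coefficients.

## 1 Introduction

This paper gives a simpler proof of the minimax lower bound of Bing, Bunea and Niles-Weed [2, Theorem 5]. That bound is one of two headline results of [2], and it is the one with a long proof. The other, the representation theorem [2, Theorem 1], takes only a few lines, and we prove it as well. Our argument draws on two lines of research.

**Estimation of nonsmooth functionals.** Lower bounds for estimating an $\ell_1$ norm usually rest on two priors that share many moments but have different mean absolute values [4, 6, 8]. A Wasserstein distance is in general only comparable to an $\ell_1$ norm. Proofs based on this comparison must therefore separate the priors by a large *ratio*, enough to absorb the distortion [2, 9, 10].

**Geometry of transportation cost spaces.** Khan, Mim and Ostrovskii [7, Theorem 1.5] proved that the transportation cost space over any $2m$ points contains an *isometric* copy of $\ell_1^m$, spanned by the edges of a minimum-weight perfect matching. Our main observation is that the statistical problem can be placed inside this copy, where there is no distortion to absorb.

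### 1.1 The estimation problem

Let $(\mathcal X,d)$ be a metric space with $K\ge 2$ points. For probability distributions $\alpha,\beta$ on $\mathcal X$, let
$$W(\alpha,\beta)=\min_{\gamma\in\Pi(\alpha,\beta)}\sum_{x,y}\gamma(x,y)\,d(x,y),$$
where $\Pi(\alpha,\beta)$ is the set of couplings. Define
$$\kappa=\frac{\operatorname{diam}(\mathcal X)}{\min_{x\ne y}d(x,y)},\qquad R_N=\inf_{\widehat W}\,\sup_{\alpha,\beta}\,\mathbb E_{\alpha,\beta}\big|\widehat W-W(\alpha,\beta)\big|.$$
Here $\widehat W$ ranges over possibly randomized estimators based on two independent i.i.d. samples of size $N$, one from $\alpha$ and one from $\beta$. Theorem 5 of [2] asserts that, for universal constants $C,C'>0$ and all $N\ge CK$,
$$R_N\ \ge\ C'\operatorname{diam}(\mathcal X)\left(\kappa^{-2}\sqrt{\frac{K}{N(\log K)^2}}\ \vee\ \frac1{\sqrt N}\right).\tag{1}$$

### 1.2 Our contributions

#### 1.2.1 A simpler proof

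The proof of (1) in [2] has five parts:

- a reduction to Poisson sampling (Lemma 7 there);
- a construction of moment-matched priors separated by a prescribed ratio, which imports the best polynomial approximation of $1/x$ (Proposition 1, Lemmas 10 and 11);
- concentration of the functional and of the total mass under these priors (Lemma 8);
- a total variation bound for Poisson mixtures imported from [6] (Lemma 9), combined with the fuzzy hypotheses theorem of [14];
- a separate two-point argument for the term $N^{-1/2}$.

The simplest alternative we know comes from recent work of Leung, Okada and Wong [9, Proposition 2.1] on functionals lying between two multiples of an $\ell_1$ norm. They perturb mass within pairs of points, truncate the estimator and compare prior means, which already avoids Poissonization and concentration. Our proof shares these steps. Applied to a general finite metric space, their proposition gives a bound of the type (1), again with $\kappa^{-2}$. It relies on moment-matched priors separated by a prescribed ratio (their Lemma A.1) and on a total variation bound for moment-matched mixtures in terms of $\chi^2$ divergences (their Lemma A.2). They also note an exact $\ell_1$ formula when every pair realizes the minimum distance of the configuration, which cannot be arranged in a general metric space.

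The matching removes the need for ratio-separated priors. In their place we use the square of a sum of sines and the square of a sum of cosines. One trigonometric identity, (6) below, shows both that these priors separate the functional and that they barely change the mean of an estimator. Both terms of (1) follow from the same inequality. Apart from calculus, the proof uses only the triangle inequality for $W$, Birkhoff's theorem on doubly stochastic matrices and Cauchy's integral theorem. In particular, we prove the matching identity rather than quote it.

#### 1.2.2 A stronger bound

The authors of [2] ask whether their logarithmic factors and their dependence on $\kappa$ can be improved. Corollary 1 replaces $\kappa^{-2}$ by $\kappa^{-1}$ and, for $N\ge K\log K$, replaces $(\log K)^2$ by $\log K$. When $N$ is polynomial in $K$, the second improvement can also be derived from [9]. Remark 1 shows that the resulting bound is sharp for $K\log K\le N\le K^{O(1)}$.

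Section 2 states the representation theorem and Section 3 the lower bound. All proofs are in Appendix A.

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\Delta_K$ for the probability simplex in $\mathbb R^K$, with vertices $e_1,\dots,e_K$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Logarithms are natural, and $\mathrm i=\sqrt{-1}$.

## 2 The distance on the space of mixtures

Let $A_1,\dots,A_K$ be linearly independent probability distributions on a Polish space. Let $d$ be a metric on $\mathcal X=\{A_1,\dots,A_K\}$, and put $d_{k\ell}=d(A_k,A_\ell)$. Every mixture has a unique expression $A\alpha=\sum_k\alpha_kA_k$ with $\alpha\in\Delta_K$. The Sketched Wasserstein Distance $W^S$ of [2] is the pointwise supremum of all jointly convex functions of two mixtures that take the value $d_{k\ell}$ at each $(A_k,A_\ell)$.

**Theorem 1** ([2, Theorem 1]). *Let $\mathcal F=\{f\in\mathbb R^K: f_1=0,\ f_k-f_\ell\le d_{k\ell}\text{ for all }k,\ell\}$. For all $\alpha,\beta\in\Delta_K$,*
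$$W^S(A\alpha,A\beta)=W(\alpha,\beta)=\sup_{f\in\mathcal F}f^\top(\alpha-\beta).$$

*Proof.* See Appendix A.1. ∎

We claim no new idea for this theorem. The proof joins the Jensen step of [2] and the textbook duality argument in one cycle of inequalities. Closely related extremal characterizations of transport costs are due to Weaver [15, Chapter 3] and to Savaré and Sodini [13].

When the components are known, a sample from $\alpha$ can be turned into a sample from $A\alpha$. As noted in [2], lower bounds on $R_N$ therefore apply to the estimation of $W^S$.

## 3 Minimax lower bound on a finite metric space

For a set $Z\subseteq\mathcal X$ of $2m$ points, define
$$w(Z)=\min\ \frac1m\sum_{k=1}^m d(x_k,y_k),$$
where the minimum is over all partitions of $Z$ into pairs $\{x_k,y_k\}$. Our main result bounds the risk in terms of this quantity.

**Theorem 2.** *For all $m,N\ge1$ and every $Z\subseteq\mathcal X$ with $2m$ points,*
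$$R_N\ \ge\ \frac{w(Z)}{5000}\left(\frac1{\log(2m)}\ \wedge\ \sqrt{\frac{m}{N\log(2m)}}\right).$$
*The bound holds even if $\beta$ is known to be uniform on $Z$.*

*Proof.* See Appendix A.2. ∎

Taking $Z$ first as large as possible, and then to be two points realizing the diameter, gives the two terms of the following bound.

**Corollary 1.** *For all $K\ge2$ and $N\ge1$,*
$$R_N\ \ge\ 10^{-4}\operatorname{diam}(\mathcal X)\left[\frac1\kappa\left(\frac1{\log K}\wedge\sqrt{\frac{K}{N\log K}}\right)\ \vee\ \frac1{\sqrt N}\right].\tag{2}$$
*In particular, (1) holds with $C=1$ and $C'=10^{-4}/2$.*

*Proof.* See Appendix A.3. ∎

**Remark 1** (Sharpness). Fix $K\ge3$ and $\kappa\ge1$. Put $K-1$ points at mutual distance $1/\kappa$, and a point $x_*$ at distance $1$ from all of them. Then
$$d(x,y)=\kappa^{-1}\mathbf 1\{x\ne y\}+(1-\kappa^{-1})\,\big|\mathbf 1\{x=x_*\}-\mathbf 1\{y=x_*\}\big|.$$
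A coupling that leaves the mass $\alpha\wedge\beta$ in place minimizes the expectation of both summands, so
$$W(\alpha,\beta)=\frac{\|\alpha-\beta\|_1}{2\kappa}+(1-\kappa^{-1})\,|\alpha(x_*)-\beta(x_*)|.$$
Jiao, Han and Weissman [6, Section III] show that, for fixed $a$ and $K\le N\le K^a$, the distance $\|\alpha-\beta\|_1$ can be estimated with worst-case mean squared error $O_a(K/(N\log N))$. Using empirical frequencies for the second term, we get
$$R_N=O_a\left(\frac1\kappa\sqrt{\frac{K}{N\log K}}+\frac1{\sqrt N}\right)$$
on this space. Hence, for $K\log K\le N\le K^a$, no bound depending only on $K$, $N$, $\kappa$ and the diameter improves on (2) by more than a constant depending on $a$. We make no sharpness claim outside this range. The proofs below do not use this remark.

**Remark 2** (Sources of the ingredients). Perturbing a uniform distribution within pairs is Paninski's construction [11]. The comparison of an estimator's means under two priors appears in [4] and, with truncation, in [9]. Lemma 1 is the identity of [7], proved there by cancelling cycles.

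The difference of our two priors is a modulated Fejér kernel. Testing against such kernels is a classical device of trigonometric approximation, related to de la Vallée Poussin's means [5]. It is an explicit form of the moment matching in [8], and the gap of order $1/L$ that it produces is Bernstein's rate for approximating $|x|$ [1]. Complex-analytic estimates have also been used in earlier minimax lower bounds, for example in [12].

## A Proofs

### A.1 Proof of Theorem 1

Identify $A\alpha$ with $\alpha$, and let $D(\alpha,\beta)=\sup_{f\in\mathcal F}f^\top(\alpha-\beta)$. We show that $D\le W^S\le W\le D$.

The function $D$ is convex, and $D(e_k,e_\ell)=d_{k\ell}$, the supremum being attained at $f_j=d_{j\ell}-d_{1\ell}$. Hence $D\le W^S$.

Every coupling $\gamma$ satisfies $(\alpha,\beta)=\sum_{k,\ell}\gamma_{k\ell}\,(e_k,e_\ell)$. By Jensen's inequality, each function in the definition of $W^S$ is at most $\sum_{k,\ell}\gamma_{k\ell}d_{k\ell}$ at $(\alpha,\beta)$. Hence $W^S\le W$.

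Finally, linear programming duality gives $a,b\in\mathbb R^K$ with $a_k-b_\ell\le d_{k\ell}$ for all $k,\ell$ and $a^\top\alpha-b^\top\beta=W(\alpha,\beta)$. Put $f_k=\min_\ell(b_\ell+d_{k\ell})$. Then $a\le f\le b$ coordinatewise, so $W(\alpha,\beta)\le f^\top(\alpha-\beta)$. The triangle inequality gives $f_k-f_\ell\le d_{k\ell}$, and subtracting $f_1$ from every coordinate does not change $f^\top(\alpha-\beta)$. Hence $W\le D$. ∎

### A.2 Proof of Theorem 2

Let the pairs $\{x_k,y_k\}$, $k\in[m]$, attain $w=w(Z)$, and write $d_k=d(x_k,y_k)$. For $\theta\in[-1,1]^m$, define a distribution on $Z$ by
$$\alpha_\theta(x_k)=\frac{1+\theta_k}{2m},\qquad \alpha_\theta(y_k)=\frac{1-\theta_k}{2m}.\tag{3}$$
Set
$$L=\lceil\log(64\pi m)\rceil,\qquad \varepsilon=1\wedge\sqrt{mL/N},\qquad B=\varepsilon w/2.$$
We take $\beta=\alpha_0$ and $\alpha=\alpha_{\varepsilon\sin\varphi}$, where $\varphi\in[0,2\pi]^m$ and the sine acts coordinatewise. By Lemma 1 in Appendix A.2.1, the quantity to be estimated is
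$$F(\varphi):=W(\alpha_{\varepsilon\sin\varphi},\alpha_0)=\frac{\varepsilon}{2m}\sum_{k=1}^m d_k|\sin\varphi_k|\ \in[0,B].\tag{4}$$

Consider any estimator with maximal risk $R$ on this family. Truncating it to $[0,B]$ does not increase its error. Average the truncated estimator over the sample from $\beta$ and over any randomization. This gives a function $T:Z^N\to[0,B]$, not depending on $\varphi$, whose mean
$$G(\varphi)=\sum_{z\in Z^N}T(z)\prod_{s=1}^N\alpha_{\varepsilon\sin\varphi}(z_s)\tag{5}$$
satisfies $|G-F|\le R$ everywhere.

**The priors.** By orthogonality,
$$p(t)=\frac1{\pi L}\Big(\sum_{j=L}^{2L-1}\sin 2jt\Big)^2,\qquad q(t)=\frac1{\pi L}\Big(\sum_{j=L}^{2L-1}\cos 2jt\Big)^2$$
are probability densities on $[0,2\pi]$. The addition formula for the cosine gives, for every continuous $h$,
$$\int_0^{2\pi}h\,(p-q)=-\frac1{\pi L}\sum_{j,\ell=L}^{2L-1}\int_0^{2\pi}h(t)\cos\big(2(j+\ell)t\big)\,dt.\tag{6}$$
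The sum has $L^2$ terms. Each frequency $n=2(j+\ell)$ is even and satisfies $4L\le n<8L$. We will integrate $F$ and $G$ against $p^{\otimes m}-q^{\otimes m}$.

**The functional.** For even $n\ge2$,
$$\int_0^{2\pi}|\sin t|\cos(nt)\,dt=\int_0^\pi\big[\sin((n+1)t)-\sin((n-1)t)\big]\,dt=-\frac4{n^2-1}.$$
For $n<8L$ this is at most $-1/(16L^2)$. Therefore (4) and (6) give
$$\int F\,(p^{\otimes m}-q^{\otimes m})=B\int_0^{2\pi}|\sin t|\,\big(p(t)-q(t)\big)\,dt\ \ge\ \frac{B}{16\pi L}.\tag{7}$$

**The estimator.** Let $h$ be obtained from $G$ by fixing all angles but one. Since $N\varepsilon^2/m\le L$ and $n\ge4L$, Lemma 2 in Appendix A.2.1 bounds each integral on the right of (6) by $2\pi Be^{-2L}$ in absolute value. Thus $|\int h\,(p-q)|\le 2LBe^{-2L}$. The telescoping identity
$$p^{\otimes m}-q^{\otimes m}=\sum_{k=1}^m p^{\otimes(k-1)}\otimes(p-q)\otimes q^{\otimes(m-k)}$$
now yields
$$\int G\,(p^{\otimes m}-q^{\otimes m})\ \le\ 2mLBe^{-2L}\ \le\ \frac{B}{32\pi L}.\tag{8}$$
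The last step uses $e^L\ge64\pi m$ and $e^L\ge L^2$.

**Conclusion.** Subtract (8) from (7) and use $|F-G|\le R$. We obtain $2R\ge B/(32\pi L)$, that is,
$$R\ \ge\ \frac{w}{128\pi}\left(\frac1L\wedge\sqrt{\frac m{NL}}\right).$$
Since $L\le\log(2m)+6\le10\log(2m)$ and $1280\pi<5000$, the theorem follows. ∎

#### A.2.1 Two lemmata for Theorem 2

**Lemma 1.** *Let $\|\theta\|=\frac1{2m}\sum_kd_k|\theta_k|$. Then $W(\alpha_\theta,\alpha_0)=\|\theta\|$ for all $\theta\in[-1,1]^m$.*

*Proof.* Moving mass only within pairs shows that $W(\alpha_\theta,\alpha_\eta)\le\|\theta-\eta\|$ for all $\theta,\eta\in[-1,1]^m$.

For the reverse inequality, choose $\sigma\in\{-1,1\}^m$ with $\sigma_k\theta_k=|\theta_k|$, so that $\|\sigma-\theta\|=\|\sigma\|-\|\theta\|$. The distributions $\alpha_\sigma$ and $\alpha_{-\sigma}$ are uniform on complementary halves of $Z$. By Birkhoff's theorem [3], every doubly stochastic matrix is a convex combination of permutation matrices. Hence some optimal coupling of these two distributions comes from a bijection between the halves. Such a bijection partitions $Z$ into pairs, so its cost is at least $w=2\|\sigma\|$. The triangle inequality along $\alpha_\sigma,\alpha_\theta,\alpha_0,\alpha_{-\sigma}$ gives
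$$2\|\sigma\|\le W(\alpha_\sigma,\alpha_{-\sigma})\le\big(\|\sigma\|-\|\theta\|\big)+W(\alpha_\theta,\alpha_0)+\|\sigma\|.$$
Thus $W(\alpha_\theta,\alpha_0)\ge\|\theta\|$. ∎

**Lemma 2.** *Let $h(t)$ be the function (5) with $\varphi_k=t$ and the other angles fixed at real values. For every integer $n\ge0$,*
$$\left|\int_0^{2\pi}h(t)\cos(nt)\,dt\right|\le2\pi B\exp\left(\frac{2N\varepsilon^2}{m}-n\right).$$

*Proof.* Formulas (3) and (5) show that $h$ is a real polynomial in $u=\varepsilon\sin t$, so it is entire and $2\pi$-periodic. For complex $u$, the inequality $r\le(1+r^2)/2$ gives
$$|1+u|+|1-u|\le2+|u|^2.$$
Each of the other $m-1$ pairs has nonnegative weights summing to $1/m$. The moduli of all $2m$ weights in (3) therefore sum to at most $1+|u|^2/(2m)$. On the line $\operatorname{Im}t=1$ we have $|u|\le\varepsilon\cosh1\le2\varepsilon$, so (5) gives
$$|h(t)|\le B\left(1+\frac{2\varepsilon^2}{m}\right)^N\le Be^{2N\varepsilon^2/m}.$$
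By Cauchy's theorem and periodicity,
$$\int_0^{2\pi}h(t)e^{\mathrm int}\,dt=e^{-n}\int_0^{2\pi}h(t+\mathrm i)e^{\mathrm int}\,dt.$$
The integral in the statement is the real part of the left side, and the right side has modulus at most $2\pi Be^{2N\varepsilon^2/m-n}$. ∎

### A.3 Proof of Corollary 1

Apply Theorem 2 to any set $Z$ of $2m$ points with $m=\lfloor K/2\rfloor$. Then $w(Z)\ge\operatorname{diam}(\mathcal X)/\kappa$, $m\ge K/4$ and $\log(2m)\le\log K$. This gives the first term of (2).

Next apply it with $m=1$ to two points realizing the diameter. Then $w(Z)=\operatorname{diam}(\mathcal X)$, and since $\log2<1$ we obtain the second term.

Finally, let $N\ge K$. Since $\sqrt{\log K}\ge1/2$,
$$\frac1{\log K}\wedge\sqrt{\frac K{N\log K}}\ \ge\ \frac12\sqrt{\frac{K}{N(\log K)^2}}.$$
Together with $\kappa^{-1}\ge\kappa^{-2}$, this shows that (2) implies (1) with the stated constants. ∎
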